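# On the Identifiability of the Post-Nonlinear Causal Model with a Non-Invertible Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theory of the post-nonlinear (PNL) causal model assumes that the outer distortion is invertible. We study how far this assumption can be weakened, in terms of the number of monotonic pieces, or laps, of the distortion. With any finite number of laps, the causal direction remains identifiable for generic distributions of the cause. For a Cauchy disturbance and a bounded inner function there is no exception at all. With countably many laps, identifiability collapses: every positive, twice continuously differentiable conditional density on a closed square is exactly a distortion of the conditioning variable plus a smooth, symmetric, log-concave disturbance. If log-concavity and symmetry are not required, one fixed distortion generates all of them. Between these two regimes we prove a lower bound. There are identifiable models with opposite directions and at most $k$ laps that cannot be told apart without exponentially many samples in $k$.

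## 1 INTRODUCTION

A functional causal model can distinguish cause from effect only if it is restrictive. With an arbitrary function $F$ of two arguments, any pair of variables can be written as $x_2=F(x_1,e)$ with an independent disturbance $e$, and also the other way round (Hyvärinen & Pajunen, 1999; Zhang et al., 2015). The post-nonlinear (PNL) model uses only functions of one argument. In the two directions it reads

$$x_2=f_2(f_1(x_1)+e_2),\qquad e_2\text{ independent of }x_1,\tag{1}$$

$$x_1=g_2(g_1(x_2)+e_1),\qquad e_1\text{ independent of }x_2.\tag{2}$$

Extending the work of Hoyer et al. (2009) on additive noise, Zhang and Hyvärinen (2009) showed under regularity conditions that (1) and (2) hold together in only five situations. They deduced that the direction is identifiable if the disturbance lies outside three parametric families, or if $f_1$ is not invertible.

Their analysis requires the distortions $f_2$ and $g_2$ to be invertible. Later work on additive noise graphs (Peters et al., 2014), rank-based PNL estimation (Keropyan et al., 2023), location-scale noise (Immer et al., 2023), and velocity and quantile models (Xi et al., 2025; Chen et al., 2025) also keeps the effect an invertible function of the disturbance. See Ni (2026) for a review. The non-invertible relations of Wang and Zhou (2020) concern the dependence on the cause. However, a sensor that reports a magnitude, a power or a wrapped phase is not invertible, and an unconstrained outer neural network need not be. The disturbance then cannot be recovered from the data, and the usual argument based on the Hessian of the log-density does not apply.

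In this paper we show that generic identifiability extends to every finite number of monotonic pieces and fails for countably many. We also show that the required sample size grows at least exponentially with that number. A single example exhibits all three facts:

$$x_2=x_1+e_2,\qquad x_1\text{ uniform on }(0,1),\quad e_2\text{ standard Cauchy}.\tag{3}$$

Table 1 summarizes the results.

Table 1: Identifiability of (1) when the reverse distortion $g_2$ may have several monotonic pieces.

| Pieces of $g_2$ | Non-identifiable cases | Example (3) |
|---|---|---|
| one | five situations (Zhang & Hyvärinen, 2009) | identifiable |
| $k<\infty$ | at most $3(k+1)^2$ local parameters for a fixed mechanism (Theorem 3) | identifiable (Theorem 5), but $e^{\Omega(k)}$ samples are needed (Corollary 11) |
| countably many | every model covered by Corollary 9 | not identifiable, even with a log-concave $e_1$ |

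Several tools are borrowed. Hoyer et al. (2009) confined the exceptional causes of an additive noise model to the solutions of a differential equation, and Theorem 3 follows that plan. Eliminating unknown functions by a Wronskian is classical. Lemma 7 is a form of pulse-width modulation, and related sawtooth maps approximate distributions in Bailey and Telgarsky (2018). Building one universal function by concatenation goes back to Birkhoff (1929). The contour estimate in Theorem 10 adapts the analysis of the trapezoidal rule (Trefethen & Weideman, 2014).

## 2 IDENTIFIABILITY WITH FINITELY MANY LAPS

Throughout, smooth means $C^\infty$, and all diffeomorphisms are smooth.

**Definition 1** *A function on $\mathbb R$ has at most $k$ laps if $\mathbb R$ can be cut at fewer than $k$ points into open intervals on each of which the function is smooth and strictly monotonic. It has countably many laps if the cut points are only required to have no finite accumulation point. A $k$-lap model $x_2\to x_1$ is a representation (2), in distribution, in which $g_1$ and the density of $e_1$ are smooth and $g_2$ has at most $k$ laps. A finite-lap model is a $k$-lap model for some finite $k$. Models with countably many laps are defined in the same way.*

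We use the following assumptions.

**A1.** The variables $x_1$ and $x_2$ range over open intervals, on which their joint and marginal densities are positive and smooth.

**A2.** The data follow (1), where $f_1$ is smooth and non-constant, $f_2$ is a diffeomorphism, and $p_{e_2}$ is positive and smooth on $\mathbb R$.

**Notation.** Values of $x_1$ and $x_2$ are written $x$ and $z$, and their densities $w(x)$ and $q(z)$. The conditional density of $x_2$ given $x_1$ is $M(x,z)$, so that $p(x|z)=w(x)M(x,z)/q(z)$.

With several laps, $p(x|z)$ is a sum of shifted disturbance densities, and taking logarithms no longer separates the unknown functions. We remove the disturbance density by a linear operator instead.

**Lemma 2** *(i) Suppose that A1 holds and a $k$-lap model $x_2\to x_1$ exists. Every open interval of values of $x_1$ contains an open interval on which $p(x|z)=P(x,g_1(z))$, where*

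$$P(x,v)=\sum_{j=1}^{l}t_j'(x)\,G_j(t_j(x)-v),\qquad 1\le l\le k.\tag{4}$$

*Here $t_j$ and $G_j$ are smooth, and $t_1'(x),\dots,t_l'(x)$ are non-zero and distinct for each $x$.*

*(ii) For any such $t_j$ there is a linear differential operator $L(x;\partial_x,\partial_v)$ that annihilates $t_j'(x)G(t_j(x)-v)$ for every $j$ and every smooth or holomorphic $G$. Its coefficients are fixed polynomials in $t_j',\dots,t_j^{(l+1)}$, $j\le l$. It has order $l$ in $\partial_x$ and total order $S=l(l+1)/2$, and its part of order $S$ is*

$$L_S(x;\zeta,\xi)=c(x)\,\xi^{S-l}\prod_{j=1}^l\big(\zeta+t_j'(x)\xi\big),\qquad c(x)\neq0.\tag{5}$$

All proofs are in the Appendix. The equation $LP=0$ strongly constrains the density of the effect.

**Theorem 3** *Fix $M$, and suppose that $\partial_x\partial_z\log M\ne0$ at some point $(x_0,z_0)$. For all $k$ and $n$ there is a set $E_{k,n}\subset\mathbb R^{n+1}$, which is a finite union of smooth images of open sets of dimension at most $3(k+1)^2$, with the following property. For every $w$ such that A1 holds and a $k$-lap model $x_2\to x_1$ exists,*

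$$\big(q(z_0),q'(z_0),\dots,q^{(n)}(z_0)\big)\in E_{k,n}.$$

The dimension bound does not depend on $n$. No structure is assumed for $M$, so the forward distortion may be non-invertible too. Under A2, the hypothesis says that $(\log p_{e_2})''f_1'\neq0$ somewhere, which is the non-degeneracy condition of Zhang and Hyvärinen (2009).

**Corollary 4** *Suppose that A1 holds and that, for some $z_0$, the functions $\partial_z^iM(\cdot,z_0)$, $i\ge0$, are linearly independent on a compact interval $I_*$. Consider the cause densities $w+\varphi>0$, where $\varphi$ is smooth, is supported in $I_*$, and has integral zero. Outside a meagre set of $\varphi$ in the $C^\infty$ topology, no finite-lap model $x_2\to x_1$ exists. The independence hypothesis is satisfied whenever A2 holds and $p_{e_2}$ is real-analytic.*

This covers Gaussian, logistic and Student disturbances with any non-constant $f_1$. For the Cauchy disturbance and bounded $f_1$ we can remove the exceptional set.

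**Theorem 5** *Suppose that A1 and A2 hold, $e_2$ is Cauchy, and $f_1$ is bounded. Then no finite-lap model $x_2\to x_1$ exists.*

## 3 NON-IDENTIFIABILITY WITH COUNTABLY MANY LAPS

We now show that finiteness cannot be dropped. Monotonic changes of the two variables can be absorbed into $g_1$ and $g_2$, so we work on the unit square.

**Definition 6** *A kernel is a continuous function $K:[0,1]^2\to(0,\infty)$ with $\int_0^1K(u,y)\,dy=1$ for all $u$. A zigzag is a continuous function $g:\mathbb R\to[0,1]$ with countably many laps, the closure of each being mapped diffeomorphically onto $[0,1]$. A function $g$ and a density $p$ generate $K$ if, for $e$ with density $p$ and every $u\in[0,1]$, the variable $g(u+e)$ has density $K(u,\cdot)$.*

Suppose that $g$ has finitely many laps on an interval $J$, with inverse branches $t_j(y)$. The image under $g$ of the measure $G(t)\,dt$ on $J$ has density

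$$\langle G\rangle_J(y)=\sum_jG(t_j(y))\,|t_j'(y)|.$$

**Lemma 7** *Let $J$ be a compact interval with integer endpoints. Let $\nu$ be positive and smooth on $J\times[0,1]$, with $\int_0^1\nu(t,y)\,dy=1$, and put $N(t,y)=\int_0^y\nu(t,y')\,dy'$. For even $m>\max|\partial_tN|$, the equation*

$$N(t,g(t))=\operatorname{dist}(mt,2\mathbb Z)\tag{6}$$

*defines a piece of a zigzag on $J$ that vanishes at both endpoints. As $m\to\infty$,*

$$\langle G\rangle_J(y)\to\int_JG(t)\nu(t,y)\,dt,$$

*uniformly in $y$ and over any bounded equicontinuous family of functions $G$.*

The lemma gives only approximations, and by Theorem 5 their error cannot always be removed with finitely many laps. To obtain equality, we use successive parts of the tail of the disturbance, each of which corrects the error left by the previous ones.

**Theorem 8** *(i) Let $K$ be a kernel for which $\partial_uK$ and $\partial_u^2K$ exist and are continuous on $[0,1]^2$. Then $K$ is generated by a zigzag and a density $p$ with all of the following properties: $p$ is smooth, positive and even; $(\log p)''<0$ outside a discrete set; and $p(s)\le C\exp(-cs^2)$ for some $C,c>0$.*

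*(ii) There is a single zigzag $g_*$ such that every kernel is generated by $g_*$ and some positive smooth density.*

The disturbance in (i) meets all the regularity conditions that Zhang and Hyvärinen (2009) impose on disturbances. Part (ii) says that the model can fit every kernel even if the inner function is known to be the identity and the distortion is known exactly.

The corners of the zigzag are a matter of the scale of measurement. If $\psi$ is a smooth increasing bijection of $[0,1]$ whose derivatives all vanish at $0$ and $1$, then $\psi\circ g$ is smooth on all of $\mathbb R$.

**Corollary 9** *Suppose that A1 and A2 hold, $f_1$ has finite limits at both ends of the range of $x_1$, and $(\log p_{e_2})'$ has finite limits at $\pm\infty$. Then there is a model $x_2\to x_1$ with countably many laps and a positive smooth disturbance density. For example (3), this density can be chosen as in Theorem 8(i).*

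The corollary includes all Student and logistic disturbances, and it allows $f_1$ to be non-invertible. Hence both sufficient conditions of Zhang and Hyvärinen (2009) fail for distortions with countably many laps.

For lighter tails, such as Gaussian ones, the same proof gives an exact reverse model conditionally on $x_2$ lying in any prescribed compact interval. We make no claim about its full range in that case.

## 4 A LOWER BOUND ON THE SAMPLE SIZE

Example (3) is identifiable against every finite number of laps. Nevertheless, its distance to the reverse models decreases exponentially, and Gaussian disturbances suffice for this. We write TV for the total variation distance.

**Theorem 10** *Let $K$ be a kernel that is real-analytic on a neighbourhood of $[0,1]^2$. There are $C,c>0$ such that for every $k\geq1$ one can find a function $g$ with at most $k$ laps, each a diffeomorphism onto $(0,1)$, and a Gaussian variable $e$, with*

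$$\sup_{u\in[0,1]}\mathrm{TV}\big(\text{law of }g(u+e),\;K(u,y)\,dy\big)\le C\exp(-ck).$$

Combining this with Section 2 gives two hypotheses that are both identifiable and yet hard to separate.

**Corollary 11** *Let $\mathbb P$ be the distribution in (3). There are $C,c>0$ and distributions $\mathbb Q_k$, $k\ge1$, such that:*

*i. $\mathbb P$ has a one-lap model $x_1\to x_2$ and no finite-lap model $x_2\to x_1$.*

*ii. $\mathbb Q_k$ has a $k$-lap model $x_2\to x_1$ with a Gaussian disturbance, and no finite-lap model $x_1\to x_2$.*

*iii. $\mathrm{TV}(\mathbb P,\mathbb Q_k)\le C\exp(-ck)$.*

*Consequently, any method that finds the correct direction with probability at least $2/3$ under both $\mathbb P$ and $\mathbb Q_k$ needs at least $\exp(ck)/(3C)$ independent samples.*

The distribution $\mathbb P$ does not depend on $k$, so the difficulty does not come from a vanishing dependence between the variables. With $n$ samples from (3), a reverse model with $O(\log n)$ laps cannot be ruled out.

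## 5 MORE THAN TWO VARIABLES

For several variables the model is $x_i=f_{i,2}(f_{i,1}(pa_i)+e_i)$, where $pa_i$ denotes the parents of $x_i$ in a directed acyclic graph (DAG). Whatever the distortion is, the conditional distribution of $x_i$ depends on $pa_i$ through one real number. With countably many laps, this is the only restriction left, apart from regularity.

**Corollary 12** *Let $x_1,\dots,x_d$ take values in $[0,1]$ and satisfy the Markov condition for a DAG $\mathcal G$. Suppose that for each non-root variable $p(x_i|pa_i)=K_i(s_i(pa_i),x_i)$, where $K_i$ is a kernel and $s_i$ takes values in $[0,1]$. Then the joint distribution is generated from the roots by the equations $x_i=g_*(s_i(pa_i)+e_i)$, with independent disturbances that have positive smooth densities.*

*In particular, if the joint density is positive and continuous on $[0,1]^d$ and no variable has two or more parents, then every DAG in the Markov equivalence class of $\mathcal G$ admits such a model.*

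Zhang and Hyvärinen (2009) propose to find the equivalence class first and then select among its members with the PNL model. In the last situation, the second step can exclude no member once countably many laps are allowed.

## 6 CONCLUSION

Invertibility of the distortion can be relaxed to any finite number of laps without losing generic identifiability. It cannot be relaxed to countably many laps, even with smooth log-concave disturbances. In the finite case the worst-case sample size is at least exponential in the number of laps.

Three questions remain open. We have not listed the exceptional cases for $2\le k<\infty$. We have no matching upper bound on the sample size. We also do not know whether models with Gaussian disturbances can always be reversed exactly, with countably many laps, on the full range of the effect.

## APPENDIX: PROOFS

**Proof of Lemma 2:** (i) Shrink the interval finitely many times, so that the image of each lap either misses it or contains it. In the second case we may also arrange that the inverse branch $t$ is smooth with $t'\ne0$, because a strictly monotonic smooth function has non-zero derivative on a dense open set. Then

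$$p(x|z)=\sum_t p_{e_1}\big(t(x)-g_1(z)\big)\,|t'(x)|$$

almost everywhere, and hence everywhere by continuity. The sum is non-empty by A1. Shrink again so that the derivatives of any two branches agree everywhere or nowhere. Branches with the same derivative differ by constants, and merging their terms gives (4).

(ii) Define polynomials in $\xi$ by $b_{0j}=t_j'$ and $b_{r+1,j}=\partial_xb_{rj}-\xi t_j'b_{rj}$. By induction,

$$\partial_x^r\big[t_j'G(t_j-v)\big]=b_{rj}(x,\partial_v)\big[G(t_j-v)\big],$$

and the leading term of $b_{rj}$ is $t_j'(-t_j'\xi)^r$. Form the square matrix with rows $(b_{r1},\dots,b_{rl},\zeta^r)$, $r=0,\dots,l$, and write its determinant as $\sum_rC_r(x,\xi)\zeta^r$. Put $L=\sum_rC_r(x,\partial_v)\partial_x^r$.

A determinant with a repeated column vanishes, so $\sum_rC_rb_{rj}=0$. This is the annihilation property. Row $r$ has degree $r$ in $(\zeta,\xi)$, so the total order is $S$. The Vandermonde formula gives (5), with $c=\prod_jt_j'\prod_{i<j}(t_i'-t_j')$. ∎

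**Proof of Theorem 3:** Take an interval around $x_0$ on which $\partial_x\partial_z\log M(x,z_0)\ne0$, and apply Lemma 2 inside it. The same mixed derivative of $\log P(x,g_1(z))$ is then non-zero, so $g_1'(z_0)\ne0$. We may assume $g_1(z_0)=0$. Let $\mu$ be the local inverse of $g_1$, and let $\rho=1/(q\circ\mu)$. For $v$ near zero,

$$P(x,v)=w(x)\rho(v)M(x,\mu(v)).$$

Evaluate $LP=0$ at two distinct points $x$ of the interval. This gives two ordinary differential equations for $(\mu,\rho)$. By (5), derivatives of order $S$ enter each equation only through a non-zero multiple of

$$M(x,\mu)\,\rho^{(S)}+\rho\,\partial_zM(x,\mu)\,\mu^{(S)}.$$

Since $\partial_z\log M(x,z_0)$ is strictly monotonic in $x$, the two equations can be solved for $\rho^{(S)}$ and $\mu^{(S)}$ near $v=0$. Therefore every derivative of $(\mu,\rho)$ at zero is a fixed smooth function of the following numbers:

- the two points;
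- at each point, the $(l+1)^2$ values of $w,\dots,w^{(l)}$ and of $t_j',\dots,t_j^{(l+1)}$, $j\le l$;
- the $2S=l(l+1)$ initial values.

There are $2+2(l+1)^2+l(l+1)\le3(k+1)^2$ of them. The solvability conditions, together with $\mu'(0)\ne0$ and $\rho(0)>0$, define an open set of parameters. On this set the derivatives of $q=1/(\rho\circ\mu^{-1})$ at $\mu(0)$ are smooth functions of the parameters. Let $E_{k,n}$ be the union of the resulting images over $l\le k$. ∎

**Proof of Corollary 4:** Independence of $M(\cdot,z_0)$ and $\partial_zM(\cdot,z_0)$ gives a point $x_0$ as in Theorem 3. Each perturbed model satisfies A1. Fix $k$ and $n>3(k+1)^2$.

The vector $(q^{(i)}(z_0))_{i\le n}$ is a continuous affine function of $\varphi$, with linear part $\big(\int\varphi\,\partial_z^iM(\cdot,z_0)\big)_{i\le n}$. On functions with integral zero its rank is at least $n$, and it is an open map onto its image. The set $E_{k,n}$ is a countable union of compact sets of Hausdorff dimension less than $n$. Each of these meets the image in a nowhere dense set, so its preimage is closed and nowhere dense. Taking the union over $k$ proves the first claim.

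Under A2 we may replace $x_2$ by $f_2^{-1}(x_2)$, so that $M=p_{e_2}(z-f_1(x))$. This changes the functions $\partial_z^iM(\cdot,z_0)$ by an invertible triangular transformation. Choose $I_*$ on which $f_1$ is non-constant. A linear dependence would make $p_{e_2}$ solve a linear differential equation with constant coefficients on an interval, and hence on $\mathbb R$ by analyticity. Taking Fourier transforms would give $p_{e_2}=0$. ∎

**Proof of Theorem 5:** We may assume that $f_2$ is the identity and $e_2$ is standard Cauchy. Put $\kappa(s)=1/(1+s^2)$, and suppose that a finite-lap reverse model exists.

Apply Lemma 2(i) where $f_1'\ne0$, and use $x=f_1(x_1)$ as the local coordinate. This preserves the form (4). The function $g_1$ is non-constant, so $g_1'\ne0$ on some interval $J$. Put $a=1/g_1'$, so that $\partial_v=a(z)\partial_z$, and put $\rho=1/(\pi q)$. On a rectangle $I\times J$ we have

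$$L\big[W(x)\rho(z)\kappa(z-x)\big]=0\tag{7}$$

for a positive smooth function $W$. We will continue this identity in $z$ to the poles $z=x\pm i$, keeping $x$ real.

*Step 1: $a$ is algebraic on a subinterval.* After division by $\rho$, equation (7) reads

$$\sum_{r=0}^SA_r(x,z)\,\kappa^{(r)}(z-x)=0.$$

Each $A_r$ is a finite sum of products of a function of $x$ and a smooth function of $z$. Moreover, $A_S=W(x)L_S(x;-1,a(z))$ is a polynomial in $a(z)$ of degree $S$. Its coefficients depend only on $x$, and the leading one, $A(x)$, never vanishes.

The quotients of smooth functions on $J$ by non-zero polynomials form a vector space over the field $\mathbb R(z)$. Suppose that $1,a,\dots,a^S$ are independent in it. Choose an $\mathbb R(z)$-linear functional that sends $a^S$ to $1$ and the lower powers to $0$. Applying it for each fixed $x$ gives

$$A(x)\kappa^{(S)}(z-x)+\sum_{r<S}\tilde A_r(x,z)\kappa^{(r)}(z-x)=0.$$

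Here the $\tilde A_r$ are rational in $z$, with poles in a finite set that does not depend on $x$. If $x+i$ is outside this set, the pole of order $S+1$ in the first term cannot cancel. This is a contradiction.

So $a$ satisfies a non-trivial polynomial equation over $\mathbb R(z)$. After shrinking $J$, it is a branch of an algebraic function.

*Step 2: continuation.* For one fixed $x$, equation (7) is a linear differential equation for $\rho$ with algebraic coefficients. Its leading coefficient is a non-zero multiple of $a^S\kappa(z-x)$. Hence there is a finite set $\Sigma\subset\mathbb C$ such that $a$ and $\rho$ continue analytically along every path avoiding $\Sigma$, with $a\neq0$.

Let $B$ be a compact interval containing the range of $f_1$. The function $\pi q(z)=\mathbb E\,\kappa(z-f_1(x_1))$ is holomorphic on the connected set

$$\Omega=\mathbb C\setminus\big((B+i)\cup(B-i)\big),$$

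and $\pi q(z)=z^{-2}+O(z^{-3})$ at infinity.

Shrink $I$ so that it has length less than one and the discs $\Delta_\pm$ with diameters $I\pm i$ avoid $\Sigma$. Continue $(a,\rho)$ within $\Omega\setminus\Sigma$ to the lower half of each disc, and then to the whole disc. We obtain holomorphic functions $a_\pm,\rho_\pm$ on $\Delta_\pm$, with $\pi q\rho_\pm=1$ on the lower halves. For each $x\in I$, equation (7) persists as an identity between meromorphic functions of $z$.

*Step 3: the two highest poles.* Fix a sign and omit it from $a_\pm$ and $\rho_\pm$. Put $s=z-x\mp i$ and $H=W(x)\rho(z)$. Shrink $I$ so that $H\ne0$ on $s=0$.

The poles of $\kappa$ are simple, so (7) shows that $L[H/s]$ has no pole at $s=0$. The coefficient of $s^{-S-1}$ gives $L_S(x;-1,a(x\pm i))=0$. By (5), after shrinking $I$ again, there is one index $j$ with

$$t_j'(x)\,a(x\pm i)=1\qquad(x\in I).\tag{8}$$

Let $v$ be a primitive of $1/a$ on the disc, and put $\tau=v(z)-v(x\pm i)$. By (8), $\tau$ differs from $v(z)-t_j(x)$ by a constant. Lemma 2(ii) therefore gives $L[t_j'/\tau]=0$. Also by (8), $t_j'/\tau-1/s$ is analytic across $s=0$. Hence $L[1/s]$ has no pole there, and neither has

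$$L[H/s]-H\,L[1/s].$$

This expression is the commutator of $L$ and $H$ applied to $1/s$. The commutator has order at most $S-1$, and its part of that order is $H_x\,\partial_\zeta L_S+aH_z\,\partial_\xi L_S$. The coefficient of $s^{-S}$ shows that this part vanishes at $(\zeta,\xi)=(-1,a)$ when $s=0$.

At that point only the $j$th factor of (5) is zero, because $t_1',\dots,t_l'$ are distinct. So the value is a non-zero multiple of $H_x+t_j'aH_z=H_x+H_z$. Treating the two signs in turn, we find a common interval on which

$$\frac{\rho_+'}{\rho_+}(x+i)=-\frac{W'}{W}(x)=\frac{\rho_-'}{\rho_-}(x-i).$$

*Step 4: contradiction.* Let $R=q'/q$. By the identity theorem, $R(z)=R(z-2i)$ on the lower half of $\Delta_+$, and hence on the connected set $\Omega\cap(\Omega+2i)$. But $R(z)\sim-2/z$ at infinity. For large real $z$ we obtain $0\ne R(z)=R(z-2ni)\to0$ as $n\to\infty$. ∎

**Proof of Lemma 7:** The map $y\mapsto N(t,y)$ is a diffeomorphism of $[0,1]$, so (6) defines a continuous function $g$. It equals $0$ at $j/m$ for even $j$, and $1$ for odd $j$. In particular it vanishes at the integers.

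On $[j/m,(j+1)/m]$ we have $g'=(\pm m-\partial_tN)/\nu\ne0$. The inverse branch $t_j(y)$ lies in that interval and satisfies

$$|t_j'(y)|=\frac{\nu(t_j(y),y)}{m}\,\big(1+O(1/m)\big).$$

Thus $\langle G\rangle_J(y)$ is a Riemann sum of mesh $1/m$, up to a uniform error $O(1/m)$. ∎

**Proof of Theorem 8(i):** We start from a log-concave function with infinitely many corners. Each corner lets us solve a deconvolution problem exactly, after which that corner is rounded.

*Step 1: extension.* Let $\mathcal R$ be the space of functions $R$ on $[0,1]^2$ such that $R$, $\partial_uR$ and $\partial_u^2R$ are continuous and $\int R\,dy=0$. Give it the norm $\|R\|=\max_{r\le2}\sup|\partial_u^rR|$.

Extend $R$ to $u\in\mathbb R$ by its quadratic Taylor polynomials at $u=0$ and $u=1$. Then multiply by a fixed smooth cutoff in $u$, with values in $[0,1]$, equal to one on $[0,1]$ and supported in $(-1,2)$. Call the result $\mathcal ER$. It has mean zero in $y$, and its first two $u$-derivatives are continuous. These derivatives and $\mathcal ER$ itself are bounded by a constant times $\|R\|$.

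Since $K>0$, we can choose the cutoff so that $H=\mathcal E(K-1)$ satisfies $\min H>-1$.

*Step 2: deconvolution at a corner.* Let $\omega$ be smooth, positive on $(2,3)$, zero elsewhere, and symmetric about $5/2$. Let $V$ be the even convex function with $V(0)=0$ and

$$V''=\sum_{n\in\mathbb Z}\big(2\delta_{5n}+\omega(\cdot-5n)\big).$$

Then $V(s)\ge|s|$, and $V$ grows quadratically. For $|s|\le2$,

$$V(5n+s)=V(5n)+\beta_ns+|s|,\tag{9}$$

with constants $\beta_n$ and $\beta_0=0$. For $\lambda>0$ put $\phi_0=\exp(-\lambda V)$ and $Z_0=\int\phi_0\le2/\lambda$. The intervals $J_n=[5n-2,5n+3]$ tile $\mathbb R$. Define

$$B_nR(t,y)=\frac{\big[\lambda^2-(\partial_t-\lambda\beta_n)^2\big]\,\mathcal ER(t-5n,y)}{2\lambda\phi_0(5n)}.$$

This function is continuous, has mean zero in $y$, and is supported in $t\in(5n-1,5n+2)$. It satisfies $\sup|B_nR|\le C_n\|R\|$ for a constant $C_n$. We claim that

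$$\int_{J_n}\phi_0(t-u)\,B_nR(t,y)\,dt=R(u,y),\qquad u\in[0,1].\tag{10}$$

Indeed, $s=t-u-5n$ lies in $(-2,2)$ on the support of the integrand, so (9) applies. Now use the identity $\int e^{-\lambda|s|}(\lambda^2\chi-\chi'')\,ds=2\lambda\chi(0)$ with $\chi(s)=e^{-\lambda\beta_ns}\mathcal ER(u+s,y)$.

For $R_0=Z_0(K-1)$ we have

$$B_0R_0=\frac{\lambda Z_0}{2}\big(H-\lambda^{-2}\partial_t^2H\big).$$

Fix $\lambda$ so large that $B_0R_0>-1$. For $n\ge1$, fix $0<\varepsilon_n<2^{-n}$ with $C_n\varepsilon_n<1$.

*Step 3: induction.* Before stage $n\ge0$, we have defined $g$ on the intervals $J_j$ with $|j|<n$. We also have a function $\phi_n$, obtained from $\phi_0$ by rounding its corners within $[5j-2,5j+2]$ for $|j|<n$. Put $Z_n=\int\phi_n$ and

$$D_j(u,y)=\langle\phi_n(\cdot-u)\rangle_{J_j}(y)-\int_{J_j}\phi_n(t-u)\,dt,$$

$$R_n=Z_n(K-1)-\sum_{|j|<n}D_j.$$

The term $D_j$ uses $\phi_n$ only on $[5j-3,5j+3]$. There $\phi_n$ is smooth and will never be changed again. So $D_j\in\mathcal R$, and it does not depend on the stage. The induction hypothesis is $B_nR_n>-1$. Stage $n$ consists of three choices, made in order.

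(a) Choose a smooth function $\psi>-1$ uniformly close to $B_nR_n$, with mean zero in $y$ and supported in $t\in(5n-1,5n+2)$. Since $\phi_0''$ is a locally finite measure, (10) shows that $\int\phi_0(t-u)\psi(t,y)\,dt$ can be made arbitrarily close to $R_n$ in $\|\cdot\|$.

(b) Let $\theta$ be an even smooth probability density on $\mathbb R$ that is positive exactly on $(-2,2)$. At the corners $\pm5n$, replace $|s|$ in (9) by $\int|s-s'|\theta(s')\,ds'$. This function is at least $|s|$, equals $|s|$ for $|s|\ge2$, and has second derivative $2\theta$. The replacement defines $\phi_{n+1}$.

If $\int|s|\theta(s)\,ds$ is small, then $\phi_{n+1}$ is uniformly close to $\phi_n$, and $Z_{n+1}$ is close to $Z_n$. Derivatives in $u$ can be moved onto $\psi$, so $\int\phi_{n+1}(t-u)\psi(t,y)\,dt$ is still close to $R_n$ in $\|\cdot\|$.

(c) Define $g$ on $J_n$ by Lemma 7 with $\nu=1+\psi$. If $n>0$, define it on $J_{-n}$ with $\nu=1$. Apply the lemma to $\phi_{n+1}(\cdot-u)$ and its first two derivatives, for $u\in[0,1]$. For large $m$, the term $D_n$ is close in $\|\cdot\|$ to the last integral in (b), and for $n>0$ the term $D_{-n}$ is close to zero.

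All these errors can be made arbitrarily small. We can thus achieve $\|R_{n+1}\|<\varepsilon_{n+1}$, which implies $B_{n+1}R_{n+1}>-1$.

*Step 4: the limit.* The pieces of $g$ vanish at the endpoints of the $J_n$, so they form a zigzag. Let $\phi=\lim\phi_n\le\phi_0$, let $Z=\int\phi=\lim Z_n$, and put $p=\phi/Z$. This density is smooth, positive and even, and it obeys the stated tail bound. Also $(\log p)''<0$ except at the points $5n\pm2$.

Since $R_n\to0$, the density of $g(u+e)$ is

$$\frac1Z\sum_{j\in\mathbb Z}\langle\phi(\cdot-u)\rangle_{J_j}(y)=1+\frac1Z\lim_{n\to\infty}\sum_{|j|<n}D_j(u,y)=K(u,y).\qquad∎$$

**Proof of Theorem 8(ii):** Take a countable family of functions $\nu$ as in Lemma 7 on $J_0=[-2,3]$, uniformly dense among the positive continuous functions with integral one in $y$. Index the admissible pairs $(\nu,m)$ by $n\in\mathbb Z$, so that each pair occurs infinitely often. On $J_n=J_0+5n$, let $g_*$ be the translate of the zigzag piece given by the $n$th pair.

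Let $\theta$ be a smooth density supported in $[-1,1]$. If $e$ has density $\theta(\cdot-5n)$, then $g_*(u+e)$ has a density $\tilde K(u,y)$ that is continuous on the square. Every kernel can be uniformly approximated by such functions $\tilde K$, with $|n|$ as large as we wish. To see this, choose first $\nu$ close to the kernel on $[0,1]^2$, then $\theta$ concentrated near zero, and then $m$ large.

Now fix $K$. Let $b\ge0$ be smooth, compactly supported and positive on $[0,1]$, and put $p_0=\sum_{n\in\mathbb Z}\epsilon_nb(\cdot-n)$. If the $\epsilon_n>0$ are small enough, the image of $p_0(t-u)\,dt$ under $g_*$ has a density $K_0(u,y)<K(u,y)$. This density is a uniformly convergent sum of continuous functions. Its integral in $y$ is a constant $1-r$, with $0<r<1$.

The function $(K-K_0)/r$ is a kernel. Approximate it by some $\tilde K_1$ so closely that $K-K_0-\frac r2\tilde K_1>0$. This remainder is $r/2$ times a kernel, so we can repeat the step. We obtain densities $\theta_j$ and indices $n_j$ with $|n_j|\to\infty$. Put

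$$p=p_0+\sum_{j\ge1}r2^{-j}\,\theta_j(\cdot-5n_j).$$

The sum is locally finite, so $p$ is a positive smooth probability density. The resulting density of $g_*(u+e)$ is at most $K(u,\cdot)$. Both have integral one, so they agree almost everywhere. ∎

**Proof of Corollary 9:** Let $F$ be the distribution function of $x_1$. Put $y=F(x_1)$, $z=f_2^{-1}(x_2)$ and $h=f_1\circ F^{-1}$. Then $h$ extends continuously to $[0,1]$, and

$$p(y|z)=\frac{p_{e_2}(z-h(y))}{\int_0^1p_{e_2}(z-h(y'))\,dy'}.$$

Let $c_\pm$ be the limits of $(\log p_{e_2})'$. As $z\to\pm\infty$, this density converges uniformly in $y$ to the density proportional to $\exp(-c_\pm h(y))$. In the variable $u=\frac12+\frac1\pi\arctan z$ it therefore extends to a kernel. Apply Theorem 8(ii), and take $g_1(x_2)=u$ and $g_2=F^{-1}\circ g_*$, with arbitrary values at the cut points.

For example (3) the kernel is, up to normalization in $y$,

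$$K(u,y)\propto\frac1{\sin^2\pi u+(\cos\pi u+y\sin\pi u)^2}.\tag{11}$$

It is real-analytic near the closed square, so Theorem 8(i) applies. ∎

**Proof of Theorem 10:** Choose $0<r\le1$ such that $K$ extends analytically to a neighbourhood of

$$\{-5r\le\operatorname{Re}u\le1+5r,\ |\operatorname{Im}u|\le2r\}\times[0,1]$$

and is positive at the real points of this set. Let $m$ be a large integer, let $\gamma$ be the centred Gaussian density with variance $r/m$, and put $\epsilon=\sqrt m\,\exp(-rm/2)$. All implied constants depend only on $K$ and $r$.

*Step 1: deconvolution.* Put

$$\nu(t,y)=\frac{\int_{-r}^rK(t+is,y)\gamma(s)\,ds}{\int_{-r}^r\gamma(s)\,ds}.$$

For $-5r\le\operatorname{Re}t\le1+5r$ and $|\operatorname{Im}t|\le r$, this function is holomorphic in $t$, and $\nu$ and $\partial_t\nu$ are bounded uniformly in $m$. Its integral in $y$ is one. For real $t$ it is real and converges uniformly to $K$, so it is positive for large $m$.

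The measure $\gamma(s')\gamma(s)\,ds'\,ds$ is rotation invariant and has mass $\exp(-rm/2)$ outside the disc of radius $r$. The mean value property of $K(\cdot,y)$ therefore gives

$$\int_{u-r}^{u+r}\gamma(t-u)\nu(t,y)\,dt=K(u,y)+O(\epsilon).\tag{12}$$

*Step 2: the distortion.* Define $g$ by (6) on all intervals $[j/m,(j+1)/m]$ contained in $[-5r,1+5r]$. For large $m$ they cover $[-4r,1+4r]$. On each of the two remaining half-lines, let $g$ be a diffeomorphism onto $(0,1)$. There are at most $13m$ laps.

Fix $u\in[0,1]$ and $y\in(0,1)$. Put $G(t)=\gamma(t-u)\nu(t,y)$ and $\Phi_\pm(t)=(mt\pm N(t,y))/2$. On $[-4r,1+4r]$, we have $g(t)=y$ exactly when one of $\Phi_\pm(t)$ is an integer, and the two cases exclude each other. Such a point contributes $G(t)/(2\Phi_\pm'(t))$ to the density of $g(u+e)$ at $y$, where $e$ has density $\gamma$.

*Step 3: summation.* Let $\Phi$ be either of $\Phi_\pm$. Choose $a\in[u-3r,u-2r]$ and $b\in[u+2r,u+3r]$ at which $\Phi\in\mathbb Z+\frac12$. On the rectangle $[a,b]+i[-r,r]$,

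$$\Phi(t+is)=\Phi(t)+is\big(m/2+O(1)\big).$$

For large $m$, the poles of $\cot\pi\Phi$ in the rectangle are therefore real and simple. On the vertical sides, $\cot\pi\Phi$ is bounded and $G=O(\sqrt m\,e^{-3rm/2})$. On the upper and lower sides respectively, $\cot\pi\Phi=\mp i+O(e^{-\pi rm})$, while $G=O(\sqrt m\,e^{rm/2})$.

Apply the residue theorem, and then Cauchy's theorem for $G$ on the two halves of the rectangle. This gives

$$\sum_{\substack{a<t<b\\ \Phi(t)\in\mathbb Z}}\frac{G(t)}{\Phi'(t)}=\frac1{2i}\oint G\cot\pi\Phi\,dt=\int_a^bG\,dt+O(\epsilon)\ \ge\ K(u,y)-O(\epsilon),$$

where the last step uses (12) and $G>0$ on $[a,b]$.

Averaging over the two signs shows that the density of $g(u+e)$ is at least $K(u,y)-O(\epsilon)$, since all other preimages contribute non-negative terms. The total variation distance is therefore $O(\epsilon)$. Take $m=\lfloor k/13\rfloor$. For the finitely many small $k$, use a single lap and enlarge $C$. ∎

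**Proof of Corollary 11:** Statement i follows from (3) and Theorem 5.

Apply Theorem 10 to the kernel (11). Give $u=\frac12+\frac1\pi\arctan x_2$ its distribution under $\mathbb P$, and put $x_1=g(u+e)$. The resulting joint distribution is within $C\exp(-ck)$ of $\mathbb P$, and it satisfies A1. The conditional density of $x_1=y$ given $u$ is

$$M(u,y)=\sum_j\gamma(t_j(y)-u)\,|t_j'(y)|.$$

At a fixed $y_0\in(0,1)$, the numbers $t_j(y_0)$ are distinct and $t_j'(y_0)\ne0$. Hence

$$\partial_y^nM(u,y_0)=\sum_jP_{nj}(u)\,\gamma(t_j(y_0)-u),$$

where each $P_{nj}$ is a polynomial of degree exactly $n$. After division by $\gamma(u)$ these are exponential polynomials with distinct exponents. The functions $\partial_y^nM(\cdot,y_0)$, $n\geq0$, are therefore linearly independent on every interval.

Apply Corollary 4 with $u$ as the cause. By Baire's theorem, an arbitrarily small change in the density of $u$ excludes all finite-lap models from $x_1$ to $u$, and hence from $x_1$ to $x_2$. Make such a change, of total variation at most $\exp(-ck)$, and call the result $\mathbb Q_k$. This proves ii, and it proves iii with a larger $C$.

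Finally, a method with the stated accuracy on $n$ samples requires $1/3\le\mathrm{TV}(\mathbb P^n,\mathbb Q_k^n)\le n\,\mathrm{TV}(\mathbb P,\mathbb Q_k)$. ∎

**Proof of Corollary 12:** Apply Theorem 8(ii) to each $K_i$, and draw the roots and the disturbances independently. The generated distribution has the same Markov factorization as the given one.

In the particular case, the skeleton of $\mathcal G$ is a forest and there are no v-structures. So in every equivalent DAG each variable has at most one parent, and its conditional density given that parent is a kernel. ∎
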